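# Fresh Samples Reverse the Advantage of Unbalanced Mixing Weights in EM for Overspecified Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When two-component Mixed Linear Regression (2MLR) is fitted to data without signal, unbalanced mixing weights are regarded as an advantage for Expectation-Maximization (EM). With $n$ samples per update in dimension $d$, the known accuracy is $O((d/n)^{1/2})$ for fixed unbalanced weights and $O((d/n)^{1/4})$ for balanced ones, and population EM never loses all of its initial imbalance. We ask where the finite-sample iteration goes if it keeps running on independent batches, and find that the advantage is reversed.

In Theorem 4.1, we prove accuracy $O((d/n)^{1/2})$, up to a logarithmic confidence term, for every initialization and every rule for choosing the weights. In Theorem 4.2, we show that learned weights return to balance according to an explicit law on the time scale $n/d$. In Theorem 5.1, we show that the long-run mean squared error is about $d/((2-\beta^2)n)$ for a fixed imbalance $\beta\ne0$, but only $(d-4)/(3n)$ for balanced weights when $d\ge5$. The balanced limit law is chi-square with $(d-4)/3$ degrees of freedom. For $d\le4$, balanced EM converges to the exact parameter almost surely, although the batch size stays fixed. In Theorem 5.2, we show that with learned weights exact convergence occurs if and only if $d=1$.

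## 1 Introduction

A mixture model is overspecified when it has more components than the data require. Its Fisher information can then be singular, which affects both the speed and the accuracy of EM.

Luo & Hashemi (2026) studied this situation for symmetric 2MLR. At the population level, they proved that a nonzero imbalance of the mixing weights converges to a nonzero limit, which makes EM converge linearly. At the finite-sample level, they held the weights fixed and obtained the rates $(d/n)^{1/2}$ and $(d/n)^{1/4}$ for unbalanced and balanced weights.

Their finite-sample analysis uses $n$ samples for each update and applies a fixed-parameter deviation bound at every iterate. This is the setting of independent batches, in which the iterates form a Markov chain. The analysis stops when the noise of one step matches the progress of one step. Our goal is to determine what the chain does afterwards, and whether the imbalance and its benefit survive.

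### 1.1 Related Work

The contrast between balanced and unbalanced overspecified fits was established for Gaussian mixtures by Dwivedi et al. (2020). They also showed that strongly unbalanced initial weights give fast convergence when the weights are learned. Wu & Zhou (2021) and Weinberger & Bresler (2022) obtained rates across signal strengths, and Kwon et al. (2021) did so for balanced 2MLR. Luo & Hashemi (2025) gave finite-sample guarantees with learned weights for noiseless 2MLR.

The closest result is Theorem 6.1 of Luo & Hashemi (2026), which covers every fixed choice of weights. As in the sample-splitting analysis of Balakrishnan et al. (2017), its proof adds the norm of the sampling error to the population update. Chandrasekher et al. (2023) obtained sharper deterministic predictions for related resampled iterations. These works do not determine the long-run behavior of the resampled chain at a singular point.

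The mechanisms below have counterparts for stochastic gradient descent:

- Sato et al. (2020), Ziyin et al. (2023a) and Chen et al. (2023) showed that multiplicative noise can attract iterates to a degenerate parameter. Chen et al. also computed the stationary density of a scalar diffusion with cubic drift, which is of the type found in Theorem 5.1.
- Ziyin et al. (2023b) showed, in a diffusion approximation, that noise dissipates quantities conserved by gradient flow. Our quantity $\Psi$ in Section 4 is an analogue for EM.

Our stability arguments use the homogeneous Lyapunov functions and angular averaging of Khasminskii (1967) and Baxendale & Stroock (1988). Our theorems concern the exact EM iteration, which has no step size to send to zero.

### 1.2 Technical Overview

Section 2 defines the chain, and Section 3 gives its approximate dynamic equations. Section 4 treats accuracy and the evolution of the weights. Section 5 determines the long-run behavior, and Section 6 discusses extensions. Complete proofs are in the Appendices. Our contributions are:

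- We prove one accuracy bound for all weight rules. On independent batches, it improves $(d/n)^{1/4}$ to $(d/n)^{1/2}$, removes the factor $1/|\beta|$ from the unbalanced rate, and covers learned weights (Theorem 4.1).
- We find the law by which sampling noise removes the imbalance that population EM retains (Theorem 4.2).
- We determine the leading constants of the long-run error for fixed weights, and the dimensions in which EM converges exactly (Theorems 5.1 and 5.2).

## 2 Problem Setup

The 2MLR model is $y=\pm\langle x,\theta^*\rangle+y_0$. The covariate $x\sim\mathcal N(0,I_d)$, the noise $y_0\sim\mathcal N(0,1)$ and the random sign are independent. The known noise variance has been scaled to one. Except in Section 6.2, we take $\theta^*=0$, so that $x$ and $y$ are independent.

**Notations.** We write $\epsilon=d/n$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|_p$ its $L^p$ norm. Constants $c,C>0$ are universal unless a dependence is indicated, and may change between lines. A term $O_{L^p}(s)$ has $L^p$ norm at most $C_ps$. **Throughout, $n\ge Cd$ for a sufficiently large $C$.** In statements about a moment of arbitrary order, this $C$ may depend on the order.

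### 2.1 EM Updates

For fitted weights $(\pi(1),\pi(2))$, the imbalance is $\beta=\pi(1)-\pi(2)=\tanh\nu\in(-1,1)$. Each iteration draws a new independent batch of $n$ samples, whose average is denoted by $\mathbb E_n$. Put
$$\Sigma=\mathbb E_n[xx^\top],\qquad z=y\langle x,\theta\rangle,\qquad \tau=\tanh(z+\nu).$$
The regression parameter is updated by
$$\theta'=\Sigma^{-1}\mathbb E_n[\tau yx].\tag{1}$$
The weights are *learned* if $\beta'=\mathbb E_n\tau$, and *fixed* if $\beta'=\beta$. They are *balanced* if they are fixed at $\beta=0$.

The iterates are $(\theta_t,\beta_t)$, from a deterministic start. Expectations of primed quantities are conditional on the current state.

### 2.2 Auxiliary Quantities

Write $\theta=\alpha e$ with $\alpha=|\theta|$ and $|e|=1$. Let $u=\langle x,e\rangle$ and $X=uy$, so that $z=\alpha X$. The variable $X$ has the Bessel density $K_0(|\cdot|)/\pi$. It satisfies $\mathbb E|X|=2/\pi$, $\mathbb EX^2=1$, $\mathbb EX^4=9$, and $\mathbb E\exp(s|X|)<\infty$ for $s<1$.

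Population EM maps $(\theta,\beta)$ to $(me,b)$, where
$$m=\mathbb E[X\tanh(\alpha X+\nu)],\qquad b=\mathbb E\tanh(\alpha X+\nu).$$
Along the population iteration, $\alpha$ tends to $0$, $|\beta|$ is nonincreasing, and $\beta$ tends to a limit $\beta^\infty=\beta^\infty(\alpha_0,\beta_0)$. This limit is nonzero whenever $\beta_0\neq0$ (Luo & Hashemi, 2026, Theorem 5.1 and Proposition 5.4). We also use
$$a=\min(\alpha^2,1),\qquad w=a+\beta^2 .$$

## 3 Finite-Sample EM Updates

In this section, we describe the average effect of one update.

**Proposition 3.1 (Approximate Dynamic Equations).** At every state, and for every integer $k\ge1$,
$$\mathbb E\alpha'^2=(1-\beta^2)^2\alpha^2+\beta^2\epsilon+O(\alpha^4+\epsilon^2),\tag{2}$$
$$\mathbb E\alpha'^{2k}\le a^k-cw\,(a^k-C_k\epsilon^k).\tag{3}$$
If $\beta=0$ and $\alpha>0$, then for every $p\ge-1/16$,
$$\mathbb E(\alpha'/\alpha)^p=1+p\Big[\frac{d-4+3p}{n}-3\alpha^2\Big]+O_p\big((\alpha^2+\epsilon)^{3/2}\big),\tag{4}$$
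$$\mathbb E\log(\alpha'/\alpha)=\frac{d-4}{n}-3\alpha^2+O\big((\alpha^2+\epsilon)^{3/2}\big).\tag{5}$$

**Remark.** In (3), the contraction and the noise carry the same factor $w$. Thus the imbalance sets the speed of EM, while the order of the error at which progress stops is always $\alpha^2\asymp\epsilon$.

## 4 Accuracy and Evolution of Mixing Weights

In this section, we bound the error for arbitrary weights and then follow the learned weights.

**Main Theorem 4.1 (Accuracy for Arbitrary Mixing Weights).** Let each $\beta_t$ be any function of the earlier batches. Let $0<\delta\le1/3$ and $n\ge C(d+\log^3(1/\delta))$. For every $\theta_0$ and $T$, with probability at least $1-2T\delta$,
$$|\theta_t|^2\le\min\Big\{\frac1{1+ct},\ \exp\Big(-c\sum_{j<t}\beta_j^2\Big)\Big\}+C\,\frac{d+\log(1/\delta)}{n}\qquad\text{for all }1\le t\le T.$$

**Remark.** At $t\asymp(n/d)^{1/2}$, this gives the balanced rate $(d/n)^{1/4}$ of Luo & Hashemi (2026). The bound keeps decreasing until $t\asymp n/d$. For a fixed $\beta\ne0$, it keeps their iteration count $O(\beta^{-2}\log(n/d))$ and removes the factor $1/|\beta|$ from their error.

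**Intuitive Explanation of Theorem 4.1.** Near zero, balanced EM multiplies $\theta$ by a random matrix $I+O(\sqrt\epsilon)$ and subtracts $3\alpha^2\theta$. Reusing one matrix lets its top eigenvalue act at every step, so the two effects match at $\alpha^2\asymp\sqrt\epsilon$. Independent matrices have mean $I$. Only their variance accumulates, and the effects match at $\alpha^2\asymp\epsilon$.

**Main Theorem 4.2 (Return to Balance).** Suppose the weights are learned, and let $f(\beta)=\beta^2/\sqrt{1-\beta^2}$.

*(trajectory)* Fix $\alpha_0$ and $\beta_0$, and let $n\to\infty$ with $d/n\to0$. If $t_n\to\infty$ and $t_n\le T_n=o\big(n^2/(d+\log n)^2\big)$, then
$$\max_{t_n\le t\le T_n}\Big|f(\beta_t)-f(\beta^\infty)\exp(-td/n)\Big|\to0\quad\text{in probability}.$$

*(long run)* For every $n\ge Cd$ and every start,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[|\theta_t|^2+\beta_t^2\big]\le C\,\frac dn .$$

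**Remark.** The horizon $T_n$ can be any fixed multiple of $n/d$. Hence the population limit $\beta^\infty$ is a plateau that lasts of order $n/d$ iterations. The true weights are not identifiable, yet EM selects $(1/2,1/2)$ up to an error of order $(d/n)^{1/2}$.

**Proof Sketch of Theorems 4.1 and 4.2.** For Theorem 4.1, we prove an exponential-moment version of (3) and apply a maximal inequality. For Theorem 4.2, we use
$$\Psi=\frac{\beta^2-\alpha^2}{\sqrt{1-\beta^2}}.$$
A population step changes $\Psi$ by only $O(\alpha^4)$. A finite-sample step multiplies it by $1-\epsilon$ on average, up to second-order errors. The long-run statement uses a related Lyapunov function that also controls $\beta$ near $\pm1$. See Appendix B.

## 5 Long-Run Analysis

In this section, $n$ is fixed and $t\to\infty$.

**Main Theorem 5.1 (Long-Run Error for Fixed Mixing Weights).** Let $\theta_0\ne0$.

*(unbalanced)* If $\beta^2\ge d/n$, then
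$$\limsup_{t\to\infty}\Big|\frac nd\,\mathbb E|\theta_t|^2-\frac1{2-\beta^2}\Big|\le\frac{Cd}{n\beta^2}.$$

*(balanced, $d\le4$)* Almost surely, $t^{-1}\log|\theta_t|\to\lambda_{n,d}$, where
$$\lambda_{n,d}=\frac{d-4}{n}+\frac{28-9d}{n^2}+O(n^{-5/2})<0 .$$

*(balanced, $d\ge5$)* We have $\mathbb P(\theta_t\to0)=0$. The law of $|\theta_t|$ converges in total variation to a law $\mu$ on $(0,\infty)$ that does not depend on $\theta_0$. For every integer $k\ge1$,
$$\mathbb E_\mu(n\alpha^2)^k=\big(1+O_k(\sqrt{d/n})\big)\prod_{j=0}^{k-1}\Big(\frac{d-4}{3}+2j\Big).$$
In particular, for fixed $d$ and $n\to\infty$, the law of $n\alpha^2$ under $\mu$ tends to $\chi^2_{(d-4)/3}$.

**Remark.** Since $(d-4)/3<d/2\le d/(2-\beta^2)$, balanced weights have a smaller long-run error than any given nonzero imbalance once $d/n$ is small. In dimension four, the first term of $\lambda_{n,d}$ vanishes, and the second term $-8/n^2$ decides the outcome.

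**Intuitive Explanation of Theorem 5.1.** The relative noise of a balanced step has variance $6/n$ along $\theta$ and $2/n$ in each orthogonal direction. By concavity of the logarithm, the radial noise lowers $\log\alpha$ by $3/n$ on average. Each orthogonal direction raises it by $1/n$. The total is $(d-4)/n$. When this is positive, it is offset by the population drift $-3\alpha^2$.

**Main Theorem 5.2 (Exact Convergence for Learned Mixing Weights).** Suppose the weights are learned and $(\theta_0,\beta_0)\neq(0,0)$.

*($d=1$)* Almost surely, $(\theta_t,\beta_t)\to(0,0)$ exponentially fast.

*($d\ge2$)* We have $\mathbb P(\theta_t\to0)=0$.

**Proof Sketch of Theorems 5.1 and 5.2.** We construct homogeneous functions that contract in expectation near the origin. A positive degree proves attraction, and a negative degree proves repulsion. Under the stationary law, (4) and (5) become the moment recursion of a chi-square distribution. The case $d=4$ needs an exact representation of one step. The learned case $d=1$ needs an average over the angle of $(\theta,\beta)$. See Appendices C and D.

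## 6 Discussions on Extensions

### 6.1 Total Sample Size

A run of $T$ iterations uses $N=nT$ samples, so our rates do not contradict lower bounds for a single sample of size $n$. Taking $n\asymp\sqrt{Nd}$ in Theorem 4.1 gives error $(d/N)^{1/4}$, up to logarithms, in one pass through the data. This is the order known for balanced EM on a reused sample (Kwon et al., 2021). The earlier bound, with $T\asymp(n/d)^{1/2}$, gives only $(d/N)^{1/6}$.

### 6.2 Low SNR Regime

The attraction to zero can also hide a weak signal permanently.

**Proposition 6.1 (Loss of a Weak Signal).** Let $d\le3$ and $0<h<(4-d)/3$. Suppose $n\ge n_0(h)$ and $|\theta^*|^2\le h/n$, with arbitrary true weights. Then balanced EM satisfies $\theta_t\to0$ almost surely from every start.

## 7 Conclusions

On independent batches, imbalance accelerates overspecified EM but increases its long-run error, and EM removes the imbalance when the weights are learned. Exact convergence holds up to dimension four for balanced weights, and only in dimension one for learned weights. We have not identified the stationary law for learned weights when $d\ge2$, and we make no claim about EM on a reused sample.

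# Appendices

Appendix A analyzes one update, and Appendix B proves the results of Section 4. Appendix C prepares the stability lemmas. Appendix D proves the results of Sections 5 and 6.

## A Lemmas and Proofs for Finite-Sample EM Updates

**Lemma A.1 (Population Updates).** There is $c_0\in(0,1/4]$ such that, at every state,
$$m\ge0,\qquad m^2\le a(1-c_0w),\qquad \frac{1-b^2}{1-\beta^2}\ge1+\beta^2\,\mathbb E\tanh^2(\alpha X).$$
Moreover, $m=(1-\beta^2)\alpha+O(\alpha^3)$ and $b=\beta-\beta(1-\beta^2)\alpha^2+O(\alpha^4)$. If $\beta=0$, then $m=\alpha-3\alpha^3+O(\alpha^5)$.

*Proof.* The expansions, which appear in Luo & Hashemi (2026), follow from Taylor's theorem and the symmetry of $X$. With $Y=\tanh(\alpha X)$, symmetrization gives
$$m=\mathbb E\frac{(1-\beta^2)XY}{1-\beta^2Y^2},\qquad b=\beta\,\mathbb E\frac{1-Y^2}{1-\beta^2Y^2}=\beta-\beta(1-\beta^2)\,\mathbb E\frac{Y^2}{1-\beta^2Y^2}.$$
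Hence $0\le m\le\mathbb E[XY]-\beta^2\mathbb E[XY(1-Y^2)]$.

For $\alpha\le1$, restricting nonnegative integrands to $|X|\le1$ gives $\alpha-\mathbb E[XY]\ge c\alpha^3$ and $\mathbb E[XY(1-Y^2)]\ge c\alpha$. Thus $m\le\alpha(1-cw)$. For $\alpha>1$, use $m\le\mathbb E|X|=2/\pi$.

Finally, $\beta^2-b^2\ge|\beta|(|\beta|-|b|)\ge\beta^2(1-\beta^2)\mathbb EY^2$. ∎

**Lemma A.2 (Fluctuations).** Suppose $\mathbb E[\varphi(u,y)x]=0$ and $|\varphi|\le sP(|u|,|y|)$ for a fixed polynomial $P$. Then $\xi=\mathbb E_n[\varphi x]$ satisfies
$$\|\xi\|_p+\|\Sigma^{-1}\xi\|_p\le C_ps\sqrt\epsilon,\qquad\|\Sigma^{-1}\xi-\xi\|_p\le C_ps\epsilon .$$

*Proof.* The Marcinkiewicz–Zygmund inequality in Hilbert space bounds $\|\xi\|_p$. Standard Wishart tail bounds give $\|\Sigma-I\|_p\le C_p\sqrt\epsilon$ and $\|\Sigma^{-1}\|_p\le C_p$ (Wainwright, 2019, Example 6.2; Halko et al., 2011, Proposition 10.4). Apply Hölder's inequality. ∎

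Let $\Delta=\theta'-me$, $g=\mathbb E_n[yx]$ and $H=\mathbb E_n[(y^2-1)xx^\top]$. We apply Lemma A.2 to three functions:

- $\varphi=y\tau-mu$, with $s=\sqrt w$;
- $\varphi=y(\tau-\beta)-mu$, with $s=\sqrt a$;
- $\varphi=y(\tau-\beta-z)-(m-\alpha)u$, with $s=(\alpha^2+\beta^2)^{3/2}$.

The required bounds follow from $|\tau-\beta|\le\min(2,|z|)$ and $|\tau-\beta-z|\le\beta^2|z|+|\beta|z^2+C|z|^3$. We obtain
$$\|\Delta\|_p\le C_p\sqrt{w\epsilon},\tag{6}$$
$$\Delta=\beta\Sigma^{-1}g+\Delta_1,\qquad\|\Delta_1\|_p\le C_p\sqrt{a\epsilon},\qquad|\mathbb E\Delta_1|\le C\sqrt a\,\epsilon,\tag{7}$$
$$\Delta=\Sigma^{-1}(\beta g+H\theta)+O_{L^p}\big((\alpha^2+\beta^2)^{3/2}\sqrt\epsilon\big).\tag{8}$$
Both $\Sigma^{-1}g$ and $\Sigma^{-1}H$ have mean zero, by conditioning on the covariates. For learned weights, the same bounds on $\tau$ give
$$\|\beta'-b\|_p\le\frac{C_p\sqrt a}{\sqrt n},\qquad\beta'-b=\langle g,\theta\rangle+O_{L^p}\Big(\frac{(\alpha^2+\beta^2)^{3/2}}{\sqrt n}\Big).\tag{9}$$

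From now on, $\zeta=\theta$ for balanced weights and $\zeta=(\theta,\beta)$ for learned weights.

**Lemma A.3 (Negative Moments).** For $\zeta\neq0$, we have $\mathbb E\big(|\zeta'|/\min(|\zeta|,1)\big)^{-1/8}\le C$. In particular, $\zeta'\ne0$ almost surely.

*Proof.* Put $r=\alpha+|\nu|\ge|\zeta|$ and $S=|z+\nu|/r$. By (1),
$$r(1+|\Sigma|)\,|\zeta'|\ge\langle\theta,\Sigma\theta'\rangle+\nu\,\mathbb E_n\tau=r\,\mathbb E_n[S\tanh(rS)]\ge r\min(r,1)\,\mathbb E_n[S\tanh S].$$
Given $u$, the variable $z+\nu$ is $\mathcal N(\nu,\alpha^2u^2)$. Therefore $\mathbb E[|z+\nu|^{-1/2}\mid u]\le C(|\nu|+\alpha|u|)^{-1/2}$, and
$$\mathbb ES^{-1/2}\le C\,\mathbb E\min(|u|,1)^{-1/2}\le C.$$
Since $S\tanh S\ge c\min(S^2,1)$, Jensen's inequality gives $\mathbb E(\mathbb E_n[S\tanh S])^{-1/4}\le C$. The Cauchy–Schwarz inequality finishes the proof. ∎

The vector $(\beta g+H\theta,\langle g,\theta\rangle)$ has mean zero and covariance $\mathcal I(\zeta)/n$, where
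$$\mathcal I(\zeta)=\begin{pmatrix}(\beta^2+2\alpha^2)I_d+4\theta\theta^\top&\beta\theta\\ \beta\theta^\top&\alpha^2\end{pmatrix}.$$
Define $L\Phi=\frac12\operatorname{tr}(\mathcal I\nabla^2\Phi)$. For balanced weights, keep only the upper left block and set $\beta=0$. The chain rule gives
$$L\exp(p\Phi)=\exp(p\Phi)\Big(pL\Phi+\frac{p^2}2\nabla\Phi^\top\mathcal I\,\nabla\Phi\Big).\tag{10}$$

**Lemma A.4 (Local Expansion).** Let $\Phi$ be smooth away from $0$, with its first three derivatives bounded by $K$ in operator norm on $\{1/2\le|\zeta|\le3/2\}$. Suppose also that $|\Phi(\zeta)|\le K(|\zeta|^K+|\zeta|^{-1/16})$.

For $0<|\zeta|\le1$, put $\hat\zeta=\zeta/|\zeta|$, and let $v$ be the population increment of $\zeta$ divided by $|\zeta|$. Then $|v|\le C|\zeta|^2$, and
$$\mathbb E\,\Phi(\zeta'/|\zeta|)=\Phi(\hat\zeta)+\langle\nabla\Phi(\hat\zeta),v\rangle+\frac{L\Phi(\hat\zeta)}n+O_K\big((\epsilon+|\zeta|^2)^{3/2}\big).$$

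*Proof.* Lemma A.1 bounds $v$. Put $s=\epsilon+|\zeta|^2$ and $\eta=(\zeta'-\zeta)/|\zeta|$. By (8), (9) and Lemma A.2,
$$\mathbb E\eta=v+O(s^{3/2}),\qquad\eta=\eta_0+O_{L^p}(s).$$
Here $\eta_0$ has mean zero and covariance $\mathcal I(\hat\zeta)/n$, and $\|\eta_0\|_p\le C_p\sqrt\epsilon$. The second-order Taylor polynomial of $\Phi(\hat\zeta+\eta)$ therefore has the stated expectation.

On $\{|\eta|\le1/2\}$, the remainder is $O(|\eta|^3)$. The complementary event has probability $O(s^3)$. Its contribution is $O(s^{3/2})$ by Cauchy–Schwarz and Lemma A.3. ∎

**Proof of Proposition 3.1.** For (2), expand $|me+\beta\Sigma^{-1}g+\Delta_1|^2$. We have
$$m^2=(1-\beta^2)^2\alpha^2+O(\alpha^4),\qquad\mathbb E|\Sigma^{-1}g|^2=\frac d{n-d-1}=\epsilon+O(\epsilon^2).$$
By (7), both $m|\mathbb E\Delta_1|$ and $\mathbb E|\Delta_1|^2$ are $O(\alpha^2\epsilon)$.

In $\mathbb E\langle\Sigma^{-1}g,\Delta_1\rangle$, only the part of $\Delta_1$ that is odd under $(y_i)\mapsto(-y_i)$ contributes. This part corresponds to
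$$\varphi=y\big[\tfrac12\tanh(\nu+z)+\tfrac12\tanh(\nu-z)-\beta\big]=O(|y|z^2).$$
By Lemma A.2, this cross term is also $O(\alpha^2\epsilon)$, which proves (2).

For (3), Taylor's theorem with (6) and (7) gives
$$\mathbb E\alpha'^{2k}\le m^{2k}+C_k\big(m^{2k-1}|\mathbb E\Delta|+m^{2k-2}\mathbb E|\Delta|^2+\mathbb E|\Delta|^{2k}\big)\le a^k(1-c_0w)+C_kw(a^{k-1}\epsilon+\epsilon^k).$$
Young's inequality yields (3) with $c=c_0/2$.

For balanced weights, $L|\theta|^p=p(d-4+3p)$ and $L\log|\theta|=d-4$ on the unit sphere. Also $v=-3\alpha^2e+O(\alpha^4)$. Lemma A.4 gives (4) and (5) for $\alpha\le1$. For $\alpha>1$, every term is $O(\alpha^3)$, by (6) and Lemma A.3. ∎

## B Proofs for Accuracy and Evolution of Mixing Weights

### B.1 Proof of Theorem 4.1

Put $\ell=\log(1/\delta)$. We use Proposition 6.4 of Luo & Hashemi (2026) together with the Wishart tail bound, in the following form. At a fixed state, if $r\ge1$ and $n\ge C(d+r^3)$, then with probability at least $1-\exp(-r)$,
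$$|\Delta|\le C\min(1,\alpha+|\beta|)\sqrt{(d+r)/n},\qquad|\Sigma-I|\le C\sqrt{(d+r)/n}.\tag{11}$$

**Step 1: An exponential moment.** Let $\psi=\tau X-mu^2$, which has mean zero. Since $\langle e,\Sigma\Delta\rangle=\mathbb E_n\psi$,
$$\alpha'^2\le m^2+2m\,\mathbb E_n\psi+\Xi,\qquad\Xi=|\Delta|^2+2m|\Sigma-I||\Delta| .$$
We have both $|\psi|\le|X|+u^2$ and $|\psi|\le\sqrt w\,(|X|+X^2+u^2)$. Hence, for $|s|\le1/8$,
$$\mathbb E\exp(s\psi)\le1+\tfrac{s^2}2\,\mathbb E\big[\psi^2\exp(|\psi|/8)\big]\le\exp(Cws^2).$$

By (11), $\mathbb P(\Xi>C_1w(d+r)/n)\le\exp(-r)$ for $1\le r\le\ell$. Let $G=\{\Xi\le C_1w(d+\ell)/n\}$, so that $\mathbb P(G)\ge1-\delta$. Then $\Xi\mathbf 1_G$ is stochastically dominated by $C_1w(d+1+E)/n$, where $E$ is standard exponential.

For a small universal $\kappa>0$, Cauchy–Schwarz and Lemma A.1 now give
$$\mathbb E\big[\exp(\kappa n\alpha'^2)\mathbf 1_G\big]\le\exp\big(\kappa nm^2+C\kappa^2naw+C\kappa wd\big)\le\exp\big(\kappa n[a-cw(a-K\epsilon)]\big).\tag{12}$$
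Here $c=c_0/2$ and $K$ is universal.

**Step 2: A comparison sequence.** Define
$$s_0=1,\qquad s_{t+1}=\phi_t(s_t),\qquad\phi_t(s)=s\big(1-c(s+\beta_t^2)\big).$$
Then $1/s_{t+1}\ge1/s_t+c$ and $s_{t+1}\le s_t\exp(-c\beta_t^2)$. So $s_t$ is at most the minimum in the theorem.

Let $r=a_t-K\epsilon$. We claim that
$$r(1-cw_t)\le s_{t+1}+(r-s_t)_+ .\tag{13}$$
This is clear if $r\le0$. Otherwise $w_t\ge r+\beta_t^2$, so the left side is at most $\phi_t(r)$. The claim follows because $\phi_t$ is nondecreasing and 1-Lipschitz on $[0,1]$.

**Step 3: A maximal inequality.** Let $G_j$ be the event $G$ for the update from time $j$. Set $V_0=0$, and for $t\ge1$ set
$$V_t=\exp\big(\kappa n(\alpha_t^2-s_t-K\epsilon)\big)\prod_{j<t}\mathbf 1_{G_j}.$$
By (12) and (13), $\mathbb E[V_{t+1}\mid\text{past}]\le\max(1,V_t)\le V_t+1$. Thus $V_t+T-t$ is a nonnegative supermartingale for $t\le T$, and $\mathbb P(\max_{t\le T}V_t\ge1/\delta)\le T\delta$.

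All the events $G_j$, $j<T$, hold with probability at least $1-T\delta$. Therefore, with probability at least $1-2T\delta$, we have $\alpha_t^2\le s_t+K\epsilon+\ell/(\kappa n)$ for all $1\le t\le T$. ∎

### B.2 Proof of Theorem 4.2 (trajectory)

Fix $\bar\beta\in(|\beta_0|,1)$. Constants in this proof may depend on $\bar\beta$. Let $k$ be a smooth even function on $[-1,1]$, nondecreasing in $|\beta|$, that equals $(1-\beta^2)^{-1/2}$ on $[-\bar\beta,\bar\beta]$. Put $\tilde f=\beta^2k$ and $\Psi=(\beta^2-\alpha^2)k(\beta)$.

**Step 1: One update.** Suppose $\alpha\le1$ and $|\beta|\le\bar\beta$. We decompose
$$\Psi'-\Psi=[\tilde f(\beta')-\tilde f(\beta)]-k(\beta)(\alpha'^2-\alpha^2)-[k(\beta')-k(\beta)]\alpha'^2 .$$
By Lemma A.1, (6) and (9), both $\|\beta'-\beta\|_4$ and $\|\alpha'^2\|_4$ are $O(\alpha^2+\epsilon)$. The derivative of $\tilde f$ at $\beta$ is $\beta(2-\beta^2)k/(1-\beta^2)$.

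Up to $O(\alpha^4+\epsilon^2)$, Lemma A.1 and (2) therefore show that the three terms, with their signs, have means
$$-k\beta^2(2-\beta^2)\alpha^2,\qquad k\beta^2(2-\beta^2)\alpha^2-k\beta^2\epsilon,\qquad0 .$$
The terms in $\alpha^2$ cancel. Since $\epsilon\alpha^2\le\alpha^4+\epsilon^2$, we get
$$\mathbb E\Psi'=(1-\epsilon)\Psi+O(\alpha^4+\epsilon^2),\qquad\operatorname{Var}\Psi'=O(\alpha^4+\epsilon^2).\tag{14}$$

**Step 2: Summation.** Apply Theorem 4.1 with $\delta=n^{-3}$. With probability tending to one,
$$\alpha_t^2\le h_t:=C\big(1/t+(d+\log n)/n\big)\quad\text{for all }1\le t\le T_n.\tag{15}$$
Fix a large $t_0$. Let $\sigma$ be the first $t\ge t_0$ with $|\beta_t|>\bar\beta$ or $\alpha_t^2>h_t$. By (14), for $t_0\le t\le\min(\sigma,T_n)$,
$$\Psi_t-(1-\epsilon)^{t-t_0}\Psi_{t_0}=\sum_{j=t_0}^{t-1}(1-\epsilon)^{t-1-j}(r_j+D_j).$$
Here $|r_j|\le Ch_j^2$, and the $D_j$ are martingale differences, stopped at $\sigma$, with variances at most $Ch_j^2$.

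By summation by parts and Doob's inequality, the maximum over $t$ of the absolute value of this sum has expectation at most $C(S+\sqrt S)$, where
$$S=\sum_{j=t_0}^{T_n}h_j^2\le C/t_0+o(1).$$

**Step 3: Limits.** Let $n\to\infty$ and then $t_0\to\infty$. By (6), (9) and continuity, $(\alpha_{t_0},\beta_{t_0})$ first converges in probability to the population iterate. Hence $\Psi_{t_0}\to f(\beta^\infty)<f(\bar\beta)$ in the iterated limit.

On the event (15), $\sigma\le T_n$ would force $\Psi_\sigma\ge f(\bar\beta)-Ch_{t_0}$. By Step 2, the probability of this tends to zero. Outside these exceptional events, $|f(\beta_t)-\Psi_t|\le Ch_{t_0}$ on $[t_0,T_n]$. Finally, $(1-\epsilon)^{t-t_0}-\exp(-\epsilon t)\to0$ uniformly in $t\ge t_0$. ∎

### B.3 Proof of Theorem 4.2 (long run)

**Step 1: Drift of the weights.** Let $F=-\frac12\log(1-\beta^2)$. We claim that, at every state,
$$\mathbb EF'-F\le-c_1\beta^2\alpha^2+C(\alpha^4+\epsilon^2).\tag{16}$$
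Put
$$p_\pm=\frac{1\pm\tau}{1\pm\beta}=\frac{\exp(\pm z)}{\cosh z+\beta\sinh z}\in\big[\exp(-2|z|),\exp(2|z|)\big],\qquad P_\pm=\mathbb E_np_\pm .$$
Then $F'-F=-\frac12\log(P_+P_-)\le2\,\mathbb E_n|z|$ by Jensen's inequality. This gives (16) for $\alpha\ge1/20$.

For $\alpha<1/20$, let $\bar p_\pm=\mathbb Ep_\pm$. The exponential moments of $X$ give $\|P_\pm-\bar p_\pm\|_4\le C\alpha/\sqrt n$, $\|1/P_\pm\|_2\le C$ and $\bar p_\pm\ge c$. For either sign,
$$\mathbb E\log\frac{\bar p}{P}\le\mathbb E\Big[\frac{\bar p}P-1\Big]=\mathbb E\frac{(P-\bar p)^2}{P\bar p}\le\frac{C\alpha^2}n .$$
By Lemma A.1, $\bar p_+\bar p_-=(1-b^2)/(1-\beta^2)\ge1+c\beta^2\alpha^2$. This proves (16).

**Step 2: A Lyapunov function.** Equations (2) and (3) give
$$\mathbb E\alpha'^2-\alpha^2\ge\beta^2\epsilon-2\beta^2\alpha^2-C(\alpha^4+\epsilon^2),\qquad\mathbb E\alpha'^4-\alpha^4\le-ca\alpha^4+C(a+\beta^2)\epsilon^2 .$$
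Let $W=F-\frac{c_1}2\alpha^2+\kappa\alpha^4/\epsilon$, with $\kappa$ small and universal. Then
$$\mathbb EW'-W\le-\frac{c_1}4\epsilon\beta^2+C(\alpha^4+\epsilon^2)-\frac{c\kappa}\epsilon\,a\alpha^4\le-\frac{c_1}4\epsilon\beta^2-\alpha^4+C'\epsilon^2 .$$
For the last inequality, consider two cases. If $a$ exceeds a large multiple of $\epsilon$, the term in $a\alpha^4$ absorbs $(C+1)\alpha^4$. Otherwise $\alpha^4=O(\epsilon^2)$.

Since $W$ is bounded below, summation gives
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\epsilon\beta_t^2+\alpha_t^4]\le C\epsilon^2.$$
Now use $2\epsilon\alpha^2\le\alpha^4+\epsilon^2$. ∎

## C Lemmas for Long-Run Analysis

**Lemma C.1 (Attraction and Repulsion).** Let $\zeta_t$ be a Markov chain for which $0$ is absorbing. Let $V$ be continuous and positive away from $0$, and homogeneous of degree $p$. Suppose $\mathbb EV(\zeta')\le\rho V(\zeta)$ for $0<|\zeta|\le r$, with $0<\rho<1$.

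(i) Let $p>0$. Suppose that each ball around $0$ is reached with probability bounded below uniformly in the start. Then $\zeta_t\to0$ exponentially fast, almost surely.

(ii) Let $p<0$. If the chain almost surely never hits $0$, then $\mathbb P(\zeta_t\to0)=0$.

*Proof.* Let $\sigma$ be the exit time from the ball of radius $r$. The process $\rho^{-t}V(\zeta_t)$, stopped at $\sigma$, is a nonnegative supermartingale. Hence $V(\zeta_t)=O(\rho^t)$ almost surely on $\{\sigma=\infty\}$.

(i) We have $\mathbb P(\sigma<\infty)\le V(\zeta_0)/\inf_{|\zeta|>r}V$, which is at most $1/2$ for $\zeta_0$ in a small ball. So the probability of exponential convergence is bounded below uniformly in the start. By the Markov property and Lévy's zero-one law, it equals one.

(ii) Here $V$ is bounded below by a positive constant on the punctured ball, so $\sigma<\infty$ almost surely. Apply this from every starting time. ∎

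**Lemma C.2 (Exact Representation).** Let $\mathbf u=(u_i)_{i\le n}$ and $\mathbf v=(\tau_iy_i)_{i\le n}$. Put
$$A=\frac{\langle\mathbf u,\mathbf v\rangle}{|\mathbf u|^2},\qquad B=\frac{|\mathbf v-A\mathbf u|^2}{|\mathbf u|^2}.$$
Then
$$\alpha'^2\overset{d}{=}\big(A-\sqrt{BD}\,Z\big)^2+B|\mathbf u|^2D,$$
where $Z\sim\mathcal N(0,1)$, $D$ and $(u_i,y_i)_{i\le n}$ are independent.

For $d=1$, $D=0$. For $d\ge2$, $D$ is positive and has $0$ in its support. Moreover, $\chi^2_{n-1}D\overset d=\chi^2_{d-1}/\chi^2_{n-d+1}$, with independent factors on each side.

*Proof.* Take $e$ as the first axis and write the design matrix as $(\mathbf u,W)$. The update is the least-squares fit of $\mathbf v$. Let $G$ be the projection of $W$ onto $\mathbf u^\perp$, which is an $(n-1)\times(d-1)$ Gaussian matrix.

The last $d-1$ coefficients are $\mathbf b=G^+(\mathbf v-A\mathbf u)$, and the first is $A-\mathbf u^\top W\mathbf b/|\mathbf u|^2$. By rotation invariance, $|\mathbf b|^2=B|\mathbf u|^2D$ with $D\overset d=|G^+e_1|^2$. The Gaussian vector $\mathbf u^\top W/|\mathbf u|$ is independent of $G$, which gives $Z$.

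Scaling $G$ shows that $D$ takes arbitrarily small values. For an independent standard Gaussian vector $\xi$, the variable $|G^+\xi|^2$ has the law of $\chi^2_{n-1}D$. By Hotelling's formula, it also has the law of $\chi^2_{d-1}/\chi^2_{n-d+1}$. ∎

For balanced weights, write $R(\alpha)=\alpha'/\alpha$ and $R(0)=|\Sigma^{-1}\mathbb E_n[y^2ux]|$. With $\Lambda=|\Sigma^{-1}|\,\mathbb E_n[|x|^2y^2+|x|^4y^4]$,
$$R(\alpha)\le\Lambda,\qquad|R(\alpha)-R(0)|\le\alpha^2\Lambda .\tag{17}$$
Lemma A.3 and Fatou's lemma give $\mathbb ER(0)^{-1/8}\le C$. Define $\lambda_{n,d}=\mathbb E\log R(0)$.

**Lemma C.3 (Second-Order Exponent).** For fixed $d$,
$$\lambda_{n,d}=\frac{d-4}n+\frac{28-9d}{n^2}+O_d(n^{-5/2}).$$

*Proof.* The proof of Lemma C.2 applies to $v_i=y_i^2u_i$. Put
$$p_i=\frac{u_i^2}{|\mathbf u|^2},\qquad\xi_i=y_i^2-1,\qquad S=\sum_ip_i\xi_i,\qquad Q=|\mathbf u|^2D.$$
Then $A=1+S$ and $B=\sum_ip_i\xi_i^2-S^2$, and $Q$ is independent of $(S,B)$.

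With $s=S-\sqrt{BD}Z$ and $q=BQ$, we have $R(0)^2\overset d=(1+s)^2+q$ and $|s|+\sqrt q=O_{L^p}(n^{-1/2})$. Expand the logarithm on $\{|s|+\sqrt q\le1/2\}$. On the complement, use Cauchy–Schwarz and $\|\log R(0)\|_2=O(1)$. This gives
$$2\lambda_{n,d}=\mathbb E\Big[2s-s^2+\tfrac23s^3-\tfrac12s^4\Big]+\mathbb E\big[q(1-2s+3s^2)\big]-\tfrac12\mathbb Eq^2+O(n^{-5/2}).\tag{18}$$

The vector $(p_i)$ is Dirichlet$(\frac12,\dots,\frac12)$, and $\mathbb E\xi_i^2=2$, $\mathbb E\xi_i^3=8$. Lemma C.2 gives $\mathbb ED=(d-1)/((n-1)(n-d-1))$. Up to $O(n^{-5/2})$, we therefore have
$$\mathbb Es=0,\qquad\mathbb Es^2=\frac6{n+2}+\frac{2(d-1)}{n^2},\qquad\mathbb Es^3=\frac{120}{n^2},\qquad\mathbb Es^4=\frac{108}{n^2},$$
$$\mathbb EQ=\frac{d-1}n\Big(1+\frac{d+2}n\Big),\qquad\mathbb Eq^2=\frac{4(d^2-1)}{n^2}.$$
Up to $O(n^{-3/2})$, we have $\mathbb EB=2-6/n$, $\mathbb E[BS]=24/n$ and $\mathbb E[BS^2]=12/n$. Hence $\mathbb E[B(1-2S+3S^2)]=2-18/n+O(n^{-3/2})$. Replacing $s$ by $S$ in the second term of (18) costs $O(n^{-3})$, because $Z$ is independent and centered.

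The three terms of (18) are thus
$$-\frac6n+\frac{40-2d}{n^2},\qquad\frac{2(d-1)}n+\frac{(d-1)(2d-14)}{n^2},\qquad-\frac{2(d^2-1)}{n^2}.$$
Their sum is $2(d-4)/n+(56-18d)/n^2$. ∎

**Lemma C.4 (Lyapunov Functions for Learned Weights).**

(i) For $d\ge2$, we have $L\log(\alpha^2+5\beta^2)\ge cd$ away from the origin.

(ii) For $d=1$, there is a smooth $\Phi$ on $\mathbb R^2\setminus\{0\}$ with $\Phi(r\zeta)=\Phi(\zeta)+2\log r$ for $r>0$, such that $L\Phi$ is a negative constant.

*Proof.* For $U=\beta^2+\omega\alpha^2$ with $\omega>0$, differentiation gives
$$U^2L\log U=\omega d\,\beta^4+\big(2\omega d-1+(d-2)\omega^2\big)\alpha^2\beta^2+\omega\big(1+(2d-8)\omega\big)\alpha^4 .\tag{19}$$

(i) For $\omega=1/5$, 25 times the right side equals
$$(10\beta^4-5\alpha^2\beta^2+\alpha^4)+(d-2)(5\beta^4+11\alpha^2\beta^2+2\alpha^4).$$
The first bracket is a positive definite form in $(\alpha^2,\beta^2)$, and the second has positive coefficients. This proves (i).

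(ii) Take $\omega=2+\sqrt3$, so that $\omega+1/\omega=4$. Write $\theta=r\cos\phi$ and $\beta=\sqrt\omega\,r\sin\phi$. Then (19) reduces to
$$L\log U=-1-(3+\sqrt3)\cos2\phi .$$
On functions of $s=\beta/\theta=\sqrt\omega\tan\phi$, the operator is
$$L=\tfrac12(s^4+4s^2+1)\,\partial_s^2+(s^3+5s)\,\partial_s.$$
Put $\gamma=\sqrt3/2$, $q=\gamma-1/2$ and $\varrho=1-\gamma\cos2\phi$. Since $s^4+4s^2+1=(s^2+\omega)(s^2+1/\omega)$, a change of variables gives, for functions $J(\phi)$,
$$LJ=\varrho\,\partial_\phi^2J+\frac{3+\sqrt3}2\sin2\phi\;\partial_\phi J=\varrho^{-q}\,\partial_\phi\big(\varrho^{q+1}\partial_\phi J\big).$$
This holds also at $\theta=0$, by continuity.

Let $\lambda_*$ be the mean of $L\log U$ under the density proportional to $\varrho^q$. Two integrations give a smooth periodic solution of $LJ=\lambda_*-L\log U$. Then $\Phi=\log U+J$ satisfies $L\Phi=\lambda_*$.

It remains to show that $\lambda_*<0$. With $\langle\cdot\rangle$ denoting the uniform average over $\phi$, this is equivalent to
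$$\frac{-\langle\varrho^q\cos2\phi\rangle}{\langle\varrho^q\rangle}<\frac1{3+\sqrt3}=0.2113\ldots\tag{20}$$
Expand $\varrho^q=1-\sum_{j\ge1}c_j\gamma^j\cos^j2\phi$, where $c_1=q$ and $c_{j+1}=c_j(j-q)/(j+1)$. The $c_j$ are positive and decreasing, with
$$c_1<0.3661,\quad c_2<0.1161,\quad c_3<0.0632,\quad c_4<0.0417,\quad c_5<0.0303 .$$
The even moments of $\cos2\phi$ are $\frac12,\frac38,\frac5{16},\dots$, and they decrease. Bounding the tails by geometric series with ratio $\gamma^2=3/4$ gives
$$-\langle\varrho^q\cos2\phi\rangle\le\tfrac12c_1\gamma+\tfrac38c_3\gamma^3+\tfrac54c_5\gamma^5<0.193,$$
$$\langle\varrho^q\rangle\ge1-\tfrac12c_2\gamma^2-\tfrac32c_4\gamma^4>0.92 .$$
The ratio is below $0.21$, which proves (20). ∎

## D Proofs for Long-Run Analysis and Extensions

### D.1 Proof of Theorem 5.1

**Unbalanced case.** Apply (3) with $k=2$. Since $a(a^2-C\epsilon^2)\ge-C'\epsilon^3$ and $\epsilon\le\beta^2$,
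$$\mathbb E\alpha'^4\le(1-c\beta^2)\alpha^4+C\beta^2\epsilon^2.$$
Hence $\limsup_t\mathbb E\alpha_t^4\le C\epsilon^2$. By (2), for all large $t$,
$$\mathbb E\alpha_{t+1}^2=(1-\beta^2)^2\,\mathbb E\alpha_t^2+\beta^2\epsilon+O(\epsilon^2).$$
Solving this recursion proves the claim.

**Balanced case, $d\le4$.** By Lemma C.3, $\lambda_{n,d}<0$. Hence $\mathbb ER(0)^p<1$ for some small $p>0$. By (17), $\mathbb ER(\alpha)^p\le\rho<1$ for all small $\alpha$.

At every state, $\alpha'\le|\Sigma^{-1}|\,\mathbb E_n[|y||x|]$. This bound does not depend on the state, and it is arbitrarily small with positive probability. Lemma C.1(i), with $V=\alpha^p$, shows that $\alpha_t\to0$ exponentially fast almost surely.

By rotation invariance, the pairs $(R_t(0),\Lambda_t)$ of successive batches are i.i.d. Their logarithms are integrable, so $\log(\Lambda_t/R_t(0))=o(t)$ almost surely. By (17), $\log R_t(\alpha_t)-\log R_t(0)\to0$. The strong law of large numbers gives $t^{-1}\log\alpha_t\to\lambda_{n,d}$.

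**Balanced case, $d\ge5$.**

*Step 1: The stationary law.* Take $p=-1/16$ in (4), so that $d-4+3p\ge d/7$. There are $r\in(0,1)$ and $\rho<1$ with $\mathbb E\alpha'^p\le\rho\alpha^p$ for $\alpha\le r$. Lemmas A.3 and C.1(ii) give $\mathbb P(\theta_t\to0)=0$.

By Lemma A.3, $\mathbb E\alpha'^p$ is bounded on $\{\alpha>r\}$. Together with (3), this gives $\sup_t\mathbb E[\alpha_t^p+\alpha_t^2]<\infty$. So $\alpha_t$ is a Feller chain with tight laws on $(0,\infty)$, and it has an invariant law $\mu$ there.

In Lemma C.2, $B>0$ almost surely. Given everything except $Z$, the variable $\alpha'^2$ has a density that is positive on $(B|\mathbf u|^2D,\infty)$. Since $0$ is in the support of $D$, every transition law is equivalent to Lebesgue measure on $(0,\infty)$.

Doob's theorem states that a chain with an invariant law and mutually equivalent transition laws converges to that law in total variation from every start (Kulik & Scheutzow, 2015). It therefore applies here.

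*Step 2: Moment bounds.* Integrate (3), where now $w=a$, against $\mu$. This gives $\mathbb E_\mu a^{k+1}\le C_k\epsilon^k\,\mathbb E_\mu a$. The case $k=1$ and Jensen's inequality give $\mathbb E_\mu a\le C\epsilon$. Hence $\mathbb E_\mu a^k\le C_k\epsilon^k$, and (3) then gives $\mathbb E_\mu\alpha^{2k}\le C_k\epsilon^k$.

*Step 3: The moment recursion.* The function $\log\alpha$ is $\mu$-integrable, because $\mathbb E_\mu[\alpha^{-1/16}+\alpha^2]<\infty$. For $k=0$, integrate (5) against $\mu$. For $k\ge1$, multiply (4) with $p=2k$ by $\alpha^{2k}$ and integrate. By stationarity and Step 2,
$$\mathbb E_\mu\Big[\alpha^{2k}\Big(\frac{d-4+6k}n-3\alpha^2\Big)\Big]=O_k(\epsilon^{k+3/2}),\qquad k\ge0 .$$
So $M_k=\mathbb E_\mu(n\alpha^2)^k$ satisfies
$$M_{k+1}=\Big(\frac{d-4}3+2k\Big)M_k+O_k\big(d^{k+1}\sqrt\epsilon\big).$$
Since $(d-4)/3\ge d/15$, induction gives the product formula. The products are the moments of $\chi^2_{(d-4)/3}$, and they determine this law. ∎

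### D.2 Proof of Theorem 5.2

**Case $d\ge2$.** Let $V=(\alpha^2+5\beta^2)^{-p}$, with a small universal $p\in(0,1/32]$. On the unit sphere, $|\mathcal I|\le C$. Hence (10) and Lemma C.4(i) give $LV\le-cdV$ there. By Lemma A.4,
$$\frac{\mathbb EV(\zeta')}{V(\zeta)}\le1-c\epsilon+O\big(|\zeta|^2+\epsilon^{3/2}\big).$$
This is at most $1-c\epsilon/2$ near the origin. Lemmas A.3 and C.1(ii) give $\mathbb P(\zeta_t\to0)=0$.

It remains to show that $\theta_t\to0$ forces $\beta_t\to0$ almost surely. We have $|\theta'-\beta\Sigma^{-1}g|\le\alpha\Lambda$, and $\Sigma^{-1}g\neq0$ almost surely. So for each $s>0$ there is $r>0$ such that $\mathbb P(\alpha'>r)\ge1/2$ whenever $|\beta|\ge s$ and $\alpha\le r$.

By the conditional Borel–Cantelli lemma, it has probability zero that $\alpha_t\to0$ while $|\beta_t|\ge s$ infinitely often. Take the union over rational $s>0$.

**Case $d=1$.** Let $V=\exp(p\Phi)$, with $\Phi$ from Lemma C.4(ii). By (10), $LV\le-cV$ for a small $p>0$. Lemma A.4 gives the local contraction required in Lemma C.1. We now check that small balls are reached.

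By the long-run part of Theorem 4.2, from every start there is a time $t$ with $\mathbb E|\zeta_t|^2\le1/8$. So the chain enters the compact set $\mathcal K=\{|\zeta|\le1/2\}$ with probability at least $1/2$.

From each point of $\mathcal K$, some choice of two batches leads to the origin:

- If $\theta\neq0$, the batch $x_i=1$, $y_i=-\nu/\theta$ gives $\tau_i=0$, and hence $\zeta'=0$.
- If $\theta=0$ and $\beta\neq0$, the batch $x_i=y_i=1$ first gives $\theta'=\beta\ne0$.

The update is continuous in the state and the batch, and the batch law has full support. By compactness, any given ball around $0$ is reached in two steps with probability bounded below on $\mathcal K$. Lemma C.1(i) completes the proof. ∎

### D.3 Proof of Proposition 6.1

The bounds (17) remain valid, with $R(0)=|Je|$ and $J=\Sigma^{-1}\mathbb E_n[y^2xx^\top]$. Write
$$y^2=y_0^2\pm2y_0\langle x,\theta^*\rangle+\langle x,\theta^*\rangle^2.$$
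The second term contributes to $J$ a centered matrix of size $O_{L^p}(1/n)$. The third contributes $|\theta^*|^2I+2\theta^*\theta^{*\top}+O_{L^p}(n^{-3/2})$.

Thus $\eta=Je-e$ satisfies
$$\langle e,\mathbb E\eta\rangle\le\frac{3h}n+O(n^{-3/2}),\qquad\eta=\mathbb E_n[(y_0^2-1)ux]+O_{L^p}(1/n).$$
For $p\in(0,1)$, the Taylor expansion of Lemma A.4 needs no negative moments. Uniformly in $e$, it gives
$$\mathbb E|Je|^p\le1+\frac pn\,(3h+d-4+3p)+O(n^{-3/2}).$$
Choose $p$ with $3h+3p<4-d$, and then take $n$ large. By (17), $|\theta|^p$ contracts in expectation near zero. Small balls are reached exactly as in the balanced case $d\le4$ of Appendix D.1, so Lemma C.1(i) applies. ∎
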